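# Dimension reduction for curve linear regression: a direct approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Cho, Goude, Brossat and Yao (2013), by which a linear regression between two curves with an $r$-dimensional correlation is equivalent to $r$ scalar regressions. The proof consists of (i) writing each coordinate of the regression signal in two ways, and (ii) multiplying the two expressions and taking the expectation. This gives the variance of the coordinate exactly, and hence also the error of the reduction when the correlation has infinite dimension. We also prove their second theorem, on the consistent estimation of $r$, together with the eigenvalue rates behind it. Here we use only the variance of a sample mean and a dimension count, and need weaker conditions than the original ones.

KEY WORDS: Correlation dimension; Cross-covariance; Curve regression; Information criterion; Singular value decomposition.

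## 1 Introduction

An electricity provider has to plan tomorrow's production from what is known today, and both the quantity to be forecast and the main predictor are naturally recorded as daily curves. Regressing one curve on another involves infinitely many response coordinates. It is therefore useful to know how many of them can be predicted linearly at all.

Cho et al. (2013) answered this question as part of their method for forecasting French electricity loads. Their Theorem 1 states that if the cross-covariance of the two curves has rank $r$, then $r$ coordinates of the response follow scalar linear regressions and all the others are pure noise. Their Theorem 2 states that two information criteria identify $r$ consistently. We take the former as the main theorem, since their method is built on it, but we prove both in full.

Our proof of the main theorem rests on one observation. The $j$-th coordinate of the signal is a coordinate of the response minus the noise, and it is also a linear functional of the regressor. If we square it by using each description once, the expectation involves only the cross-covariance. In the notation of Section 2, the result is

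$$
\mathbb E(\xi_{ij}-\varepsilon_{ij})^2=\sqrt{\lambda_j}\,\beta_{jj},
$$

and the right side is zero for $j>r$.

Several other papers use the joint structure of two curves for dimension reduction. He et al. (2010) approached curve regression through canonical analysis. Yang et al. (2011) studied the singular components of the cross-covariance, and Park et al. (2018) built additive models on them. Xu et al. (2020) applied the theorem of Cho et al. to probabilistic load forecasting. On the estimation side, Bathia et al. (2010) obtained the fast rate for estimated zero eigenvalues in curve time series, and the information criteria are modelled on those of Hallin and Liška (2007). The closest recent work is Otto and Winter (2026), who reduce the regressor under a factor model and estimate the rank of the cross-covariance.

Section 2 states the results and gives an example. Section 3 compares the arguments with earlier ones, and Section 4 concludes. The Appendix contains the proofs.

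## 2 Regression of curves

Let $\mathcal I_1,\mathcal I_2$ be compact subsets of $\mathbb R$ of positive measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm in any of $\mathcal L_2(\mathcal I_1)$, $\mathcal L_2(\mathcal I_2)$ and $\mathcal L_2(\mathcal I_1\times\mathcal I_2)$. The pairs $(Y_i,X_i)$ are identically distributed, zero-mean random curves on $\mathcal I_1$ and $\mathcal I_2$, with $\mathbb E\|Y_i\|^2+\mathbb E\|X_i\|^2<\infty$. The model is

$$
Y_i(u)=\int_{\mathcal I_2}X_i(v)\beta(u,v)\,dv+\varepsilon_i(u), \tag{1}
$$

where $\beta\in\mathcal L_2(\mathcal I_1\times\mathcal I_2)$ and the noise curve satisfies

$$
\mathbb E\{\varepsilon_i(u)X_i(v)\}=0\qquad\text{for } u\in\mathcal I_1,\ v\in\mathcal I_2. \tag{2}
$$

Equalities between random curves hold almost surely in $\mathcal L_2$. Cho et al. also assume that the noise curves are i.i.d. and uncorrelated with the regressors at all other times. We need neither assumption.

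### 2.1 Reduction to scalar regressions

Put $\Sigma(u,v)=\mathbb E\{Y_i(u)X_i(v)\}$. Like every square integrable kernel, it has a singular value decomposition (SVD)

$$
\Sigma(u,v)=\sum_{j}\sqrt{\lambda_j}\,\varphi_j(u)\psi_j(v),\qquad \lambda_1\ge\lambda_2\ge\cdots\ge0, \tag{3}
$$

which converges in $\mathcal L_2$ and in which $\{\varphi_j\}$ and $\{\psi_j\}$ are orthonormal (Smithies, 1937). When only finitely many terms are nonzero, we complete both systems to orthonormal bases in any way and set the remaining $\lambda_j$ to zero.

**Definition 1** (Cho et al., 2013)**.** The two curves have an *$r$-dimensional correlation* if exactly $r$ of the $\lambda_j$ are positive.

The coordinates of the curves and of the coefficient are

$$
\xi_{ij}=\langle Y_i,\varphi_j\rangle,\qquad
\eta_{ik}=\langle X_i,\psi_k\rangle,\qquad
\varepsilon_{ij}=\langle\varepsilon_i,\varphi_j\rangle,\qquad
\beta_{jk}=\iint\varphi_j(u)\psi_k(v)\beta(u,v)\,du\,dv.
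$$

We also put

$$
b_j(v)=\int_{\mathcal I_1}\varphi_j(u)\beta(u,v)\,du,\qquad
\beta^{(r)}(u,v)=\sum_{j=1}^r\varphi_j(u)b_j(v).
$$

Thus $b_j\in\mathcal L_2(\mathcal I_2)$ and $\beta_{jk}=\langle b_j,\psi_k\rangle$. The kernel $\beta^{(r)}$ keeps the first $r$ rows of the array $(\beta_{jk})$.

**Theorem 1** (Cho et al., 2013)**.** *Suppose that the correlation is $r$-dimensional. Then model (1) is equivalent to the system*

$$
\begin{aligned}
\xi_{ij}&=\sum_{k=1}^\infty\beta_{jk}\eta_{ik}+\varepsilon_{ij} &&\text{for } 1\le j\le r,\\
\xi_{ij}&=\varepsilon_{ij} &&\text{for } j>r.
\end{aligned} \tag{4}
$$

*More precisely, (1) implies that, almost surely, (4) holds and $\int X_i(v)\beta(\cdot,v)\,dv=\int X_i(v)\beta^{(r)}(\cdot,v)\,dv$. Conversely, (4) implies (1) with the coefficient $\beta^{(r)}$ and the same noise.*

The proof is in Appendix A.1. We add three remarks.

(a) The proof establishes more than (4), namely that

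$$
\mathbb E(\xi_{ij}-\varepsilon_{ij})^2=\sqrt{\lambda_j}\,\beta_{jj}\qquad\text{for every } j. \tag{5}
$$

For $j\le r$ the left side is positive, because $\mathbb E\{(\xi_{ij}-\varepsilon_{ij})\eta_{ij}\}=\sqrt{\lambda_j}>0$ by (2) and (3). Hence $\beta_{jj}>0$, and none of the $r$ regressions can be dropped. Xu et al. (2020) also noted that $\eta_{ij}$ appears in the $j$-th regression.

(b) The derivation of (5) does not use the finiteness of $r$. It also shows that $\langle Y_i-\varepsilon_i,f\rangle=0$ almost surely for any $f$ orthogonal to all the $\varphi_j$ with $\lambda_j>0$. Whatever the rank of $\Sigma$, Parseval's identity therefore gives the exact cost of keeping only $q$ regressions:

$$
\mathbb E\Big\|Y_i-\varepsilon_i-\sum_{j\le q}\langle X_i,b_j\rangle\varphi_j\Big\|^2
=\sum_{j>q}\sqrt{\lambda_j}\,\beta_{jj}
\le\|\beta\|\Big(\sum_{j>q}\lambda_j\Big)^{1/2}.
$$

The last step uses the Cauchy–Schwarz and Bessel inequalities.

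(c) The series in (4) is just the inner product $\langle X_i,b_j\rangle$. It may therefore be written in any orthonormal basis of $\mathcal L_2(\mathcal I_2)$, as Cho et al. point out. It converges absolutely for every realisation. It also converges in mean square, since its remainder after $N$ terms is at most $\|X_i\|(\sum_{k>N}\beta_{jk}^2)^{1/2}$ in modulus.

### 2.2 Estimating the correlation dimension

Given $n$ pairs of curves with sample means $\bar Y$ and $\bar X$, let

$$
\widehat\Sigma(u,v)=\frac1n\sum_{i=1}^nY_i(u)X_i(v)-\bar Y(u)\bar X(v)
$$

be the sample cross-covariance. Its SVD, with the conventions of (3), defines $(\widehat\lambda_j,\widehat\varphi_j,\widehat\psi_j)$.

Suppose that $\{(Y_i,X_i)\}$ is strictly stationary. To avoid a clash of notation, we denote its $\psi$-mixing coefficient at lag $k$ by $m(k)$. This is the least constant such that

$$
|P(A\cap B)-P(A)P(B)|\le m(k)P(A)P(B) \tag{6}
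$$

whenever $A$ is determined by the curves up to some time $i$ and $B$ by those from time $i+k$ onwards. We assume that

$$
\sum_{k\ge1}m(k)<\infty\qquad\text{and}\qquad\mathbb E\big(\|Y_i\|^2\|X_i\|^2\big)<\infty. \tag{7}
$$

Cho et al. assume that $\sum_k k\,m(k)^{1/2}<\infty$ and $\mathbb E(\|Y_i\|^2+\|X_i\|^2)^2<\infty$, which imply (7). They also require $\lambda_1,\dots,\lambda_r$ to be distinct, which we do not.

**Proposition 1.** *Let $\{(Y_i,X_i)\}$ be strictly stationary and satisfy (7). Then*

$$
\sup_{k\ge1}\big|\widehat\lambda_k^{1/2}-\lambda_k^{1/2}\big|\le\|\widehat\Sigma-\Sigma\|=O_p(n^{-1/2}).
$$

*In particular, if the correlation is $r$-dimensional, then $\widehat\lambda_k-\lambda_k=O_p(n^{-1/2})$ for $k\le r$, and $\widehat\lambda_k=O_p(n^{-1})$ for $k>r$.*

Fix an integer $d>r$ and constants $c_*,\tau_1,\tau_2>0$. Let $g(n)>0$ satisfy $g(n)\to0$ and $ng(n)\to\infty$. With $R(q)=d^{-2}\sum_{k=q+1}^d\widehat\lambda_k$, the two criteria are

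$$
IC_1(q)=R(q)+\tau_1q\,g(n),\qquad IC_2(q)=\log\{c_*+R(q)\}+\tau_2q\,g(n).
$$

**Theorem 2.** *Under the conditions of Proposition 1, let the correlation be $r$-dimensional, with $r$ and $d$ fixed. Then for $s=1,2$, as $n\to\infty$,*

$$
P\{IC_s(r)<IC_s(q)\ \text{ for all } 0\le q<d,\ q\ne r\}\to1.
$$

These two results contain Proposition 1 and Theorem 2 of Cho et al. They are proved in Appendices A.2 and A.3.

### 2.3 An illustration

A small example explains the form of Theorem 1. Take orthonormal bases $\{\varphi_j\}$ and $\{\psi_k\}$. Let $X_i=\eta_{i1}\psi_1+\eta_{i2}\psi_2$, where the two scores have mean zero, variance one and correlation $\rho\in(0,1)$. Generate $Y_i$ from (1) with

$$
\beta(u,v)=\varphi_1(u)\{\psi_1(v)-\rho\psi_2(v)\}+\varphi_2(u)\psi_3(v).
$$

Then $Y_i=(\eta_{i1}-\rho\eta_{i2})\varphi_1+\varepsilon_i$ and $\Sigma(u,v)=(1-\rho^2)\varphi_1(u)\psi_1(v)$. Hence $r=1$, and for $j=1$ both sides of (5) equal $1-\rho^2$.

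Here $\beta_{23}=1$ although $2>r$. So the theorem cannot be proved by showing that the rows of $(\beta_{jk})$ beyond the $r$-th vanish. It is only their action on $X_i$ that vanishes.

Now keep $Y_i,X_i,\varepsilon_i$ as they are, and replace $\psi_3$ by $\psi_2$ in $\beta$. System (4) is unchanged, while (1) becomes false. Thus (4) alone cannot determine the later rows, which is why the converse is expressed through $\beta^{(r)}$.

## 3 Comparison with earlier arguments

Cho et al. prepare for Theorem 1 by expanding both curves in series and computing the covariances of all pairs $(\xi_{ij},\eta_{ik})$. In our proof, the substantive claim that $\xi_{ij}=\varepsilon_{ij}$ for $j>r$ comes from a single expectation. Neither curve is expanded for this purpose, no random series is exchanged with an expectation, and the covariance operator of $X_i$ never appears.

The underlying principle, that a variable orthogonal to itself is zero, is the familiar one from least squares. Otto and Winter (2026, Section 2.1 and Lemma 3.1) use related reasoning on the regressor side, under additional factor assumptions. The original proofs of Theorems 1 and 2 are in a supplement that was not available to us. Our comparison is therefore with the main text, and we cannot rule out an overlap with the supplement.

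For Theorem 2, the work lies in Proposition 1. Cho et al. omit its proof and refer to Theorem 1 of Bathia et al. (2010). That approach studies the product of the sample kernel with its adjoint. The product is a double sum over the observations, and the rate $n^{-1}$ is explained by a $U$-statistic argument (see their Remark 4(c)). We work with $\widehat\Sigma$ itself, which involves only sample means, and square at the very end. Both rates then follow from one inequality, without $U$-statistics, eigenfunction estimates or gaps between the positive eigenvalues.

The inequality is the singular value form of that of Weyl (1912), and its use in rank selection is standard. The covariance bound for $\psi$-mixing is also classical (see Doukhan, 1994). We claim neither as new, and include their short proofs. Otto and Winter (2026, Theorem 4.1) state the same rates for $\widehat\Sigma$ and $\widehat\lambda_k$ under $\alpha$-mixing, with moments of order above four and Lipschitz sample paths.

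## 4 Conclusions

The reduction of a curve regression to $r$ scalar regressions is the case $\lambda_j=0$ of the variance identity (5). The other cases show that all $r$ regressions are needed, and they measure the loss from keeping fewer. The consistent choice of $r$ requires only that the sample cross-covariance converge at rate $n^{-1/2}$. The mixing condition serves solely to supply this rate, so Theorem 2 holds under any other dependence condition that does the same.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Assume (1), and take the inner product with $\varphi_j$. By Fubini's theorem,

$$
\xi_{ij}-\varepsilon_{ij}=\langle Y_i-\varepsilon_i,\varphi_j\rangle=\langle X_i,b_j\rangle. \tag{8}
$$

By Parseval's identity the last term equals $\sum_k\beta_{jk}\eta_{ik}$, which gives the first line of (4).

By (2), we have $\mathbb E[\{Y_i(u)-\varepsilon_i(u)\}X_i(v)]=\Sigma(u,v)$. Multiply the two inner products in (8), take the expectation and use (3):

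$$
\mathbb E(\xi_{ij}-\varepsilon_{ij})^2
=\iint\varphi_j(u)\Sigma(u,v)b_j(v)\,du\,dv
=\sqrt{\lambda_j}\,\langle\psi_j,b_j\rangle
=\sqrt{\lambda_j}\,\beta_{jj}.
$$

Fubini's theorem applies here because $\mathbb E(\|Y_i-\varepsilon_i\|\,\|X_i\|)\le\|\beta\|\,\mathbb E\|X_i\|^2<\infty$. For $j>r$ the right side is zero. Since there are countably many $j$, the second line of (4) holds almost surely.

Conversely, assume (4). Since $\{\varphi_j\}$ is a basis,

$$
Y_i-\varepsilon_i=\sum_{j\ge1}(\xi_{ij}-\varepsilon_{ij})\varphi_j
=\sum_{j=1}^r\langle X_i,b_j\rangle\varphi_j
=\int_{\mathcal I_2}X_i(v)\beta^{(r)}(\cdot,v)\,dv.
$$

This is (1) with the coefficient $\beta^{(r)}$. When (1) holds with $\beta$, the two integrals in the statement therefore both equal $Y_i-\varepsilon_i$. ∎

### A.2 Proof of Proposition 1

Write $\Delta=\|\widehat\Sigma-\Sigma\|$.

*The inequality.* For a kernel $T$, put $Th=\int T(\cdot,v)h(v)\,dv$, so that $\|Th\|\le\|T\|\,\|h\|$. The span of $\widehat\psi_1,\dots,\widehat\psi_k$ has dimension $k$, so it contains a unit vector $h$ orthogonal to $\psi_1,\dots,\psi_{k-1}$. The two SVDs give

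$$
\widehat\lambda_k^{1/2}\le\|\widehat\Sigma h\|\le\|\Sigma h\|+\Delta\le\lambda_k^{1/2}+\Delta.
$$

Exchanging the roles of $\Sigma$ and $\widehat\Sigma$ gives $\lambda_k^{1/2}\le\widehat\lambda_k^{1/2}+\Delta$.

*The rate.* Let $U$ and $V$ be square integrable real functions of $(Y_i,X_i)$ and $(Y_{i+k},X_{i+k})$, respectively. Then

$$
|\operatorname{cov}(U,V)|\le m(k)\,\mathbb E|U|\,\mathbb E|V|.
$$

Indeed, if $U$ and $V$ take finitely many values, apply (6) to $\{U=x\}$ and $\{V=y\}$, multiply by $|xy|$ and sum. The general case follows by approximation in mean square.

Put $K=1+2\sum_km(k)$. For any zero-mean, square integrable real sequence $U_i=f(Y_i,X_i)$, expanding the square now yields $\mathbb E\bar U^2\le K\,\mathbb EU_1^2/n$.

Let $Z_i$ be any one of $Y_i$, $X_i$ and $W_i$, where $W_i(u,v)=Y_i(u)X_i(v)-\Sigma(u,v)$. In each case $Z_i$ has mean zero and $\mathbb E\|Z_i\|^2<\infty$; for $W_i$ this follows from (7). Apply the scalar bound to each coordinate of $Z_i$ in an orthonormal basis and sum, to obtain

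$$
\mathbb E\|\bar Z\|^2\le K\,\mathbb E\|Z_1\|^2/n.
$$

By Markov's inequality, $\|\bar W\|$, $\|\bar Y\|$ and $\|\bar X\|$ are all $O_p(n^{-1/2})$. Hence

$$
\Delta\le\|\bar W\|+\|\bar Y\|\,\|\bar X\|=O_p(n^{-1/2}).
$$

Finally, $|\widehat\lambda_k-\lambda_k|\le2\lambda_k^{1/2}\Delta+\Delta^2$, which gives both rates for the eigenvalues. ∎

### A.3 Proof of Theorem 2

Both criteria have the form $IC(q)=F(R(q))+\tau q\,g(n)$. In each case $F$ is continuous and strictly increasing on $[0,\infty)$, and $F(x)-F(0)\le Lx$ with $L=1$ or $L=1/c_*$. By Proposition 1, $R(r)=O_p(n^{-1})$, and so $F(R(r))=F(0)+O_p(n^{-1})$.

If $q>r$, then $R(q)\ge0$ and $ng(n)\to\infty$ give

$$
\frac{IC(q)-IC(r)}{g(n)}\ \ge\ \tau-\frac{F(R(r))-F(0)}{g(n)}\ \xrightarrow{\,p\,}\ \tau>0.
$$

If $q<r$, then $R(q)\ge\widehat\lambda_r/d^2$ and $g(n)\to0$ give

$$
IC(q)-IC(r)\ \ge\ F(\widehat\lambda_r/d^2)-F(R(r))-\tau r\,g(n)\ \xrightarrow{\,p\,}\ F(\lambda_r/d^2)-F(0)>0.
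$$

Neither lower bound depends on $q$, and the theorem follows. ∎
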